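\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Ent}{Ent}

\title{\LARGE\bf The Minimax Gain of Permutation Invariant Multi-task Learning
in Tabular Resource Allocation Problems with Exogenous Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A record of $M$ entities, such as financial instruments, contains
$T=\binom Mm$ resource allocation tasks with $m$ entities each. Cai, Lim and
Wynter predicted, setting correlation aside, that training on all of them
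multiplies the effective sample size by $T$. We determine the minimax gain
under arbitrary dependence between entities. We assume that each entity has
$k$ exogenous states, that rewards and controlled dynamics are known, and that
the tasks share a Markov law. We obtain the sample complexity for all $k,m,M$,
up to a factor $e^{O(\min\{k,m\})}$ and a rescaling of the accuracy by the
horizon and a logarithm of the number of actions. For fixed $k$, doubling the
universe lowers its order in $m$ from $m^{k-1}$ to $m^{(k-1)/2}$. When
$m\to\infty$ and $k/m\to\infty$, under mild growth conditions, we find the gain
up to $e^{o(m)}$ in two ranges of accuracy. On this scale the prediction holds
exactly up to $M=\frac m2\log_2(k/m)$ at moderate accuracy, and exactly up to
$M=\frac32m$ at accuracy $e^{-m}$ or finer. In the second case the gain
saturates at $(6.176\ldots)^m$. A softmax policy update attains the upper
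bounds.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for resource allocation usually has to work from a
short historical record. That record is often much wider than the task at hand.
An investor who trades ten instruments can see the prices of hundreds, and if
the names of the instruments do not matter, any ten of them form another
instance of the same problem. Cai, Lim and Wynter \cite{cai} turned this
observation into a method: choose subsets of $m$ entities from a universe of
$M$, treat each subset as a task, and train one permutation invariant policy on
all of them.

There are $T=\binom Mm$ subsets. Corollaries 1 and 2 of \cite{cai} predict that
the statistical error falls from $1/\sqrt N$ to $1/\sqrt{NT}$, a gain that can
be exponential in $m$. As the authors point out, the prediction leaves out the
correlation between tasks. This correlation is strong. Among any
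$\lfloor M/m\rfloor+1$ tasks two must overlap, and one market shock can move
all of them together. It is therefore unclear whether any of the predicted gain
is real.

We answer this question for tabular problems with exogenous dynamics, allowing
arbitrary dependence between entities. When entities have many states, the
prediction is correct on the exponential scale up to a critical size of the
universe, and false beyond it. Correlation alone does no harm, because subsets
in different states update different entries of the policy, and dependence
between errors in different entries does not affect the expected loss. The gain
is reduced when entities share a state, so that many subsets look alike. Such
subsets tend to contain repeated states, however, and configurations with
repeats are comparatively few and so are quickly learned. The thresholds come
from the balance between these two effects.

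This paper makes four contributions, all in the setting of
Section~\ref{sec:prelim}: (1) we characterize the minimax risk, at every sample
size and up to a factor $O(H\sqrt{\log A})$ for horizon $H$ and $A$ actions, by
one functional of the channel that samples $m$ entities out of $M$; (2) we
evaluate the resulting sample size for all parameters up to
$e^{O(\min\{k,m\})}$, which gives a square-root law when the number $k$ of
entity states is fixed; (3) for $k\gg m$ we find the exact exponent of the gain
at moderate and at high accuracy, together with the two thresholds and the two
saturation levels; and (4) we give a policy update that attains the upper
bounds and tolerates tasks that are only approximately alike.

\section{Related work}

The closest work is \cite{cai}, which bounds the cost of learning from a nearby
MDP and leaves the effective number of overlapping tasks undetermined. The
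transfer and multi-task bounds of \cite{lazaric,deramo} treat tasks whose data
are collected separately. For examples that share independent objects,
Hoeffding's inequality for $U$-statistics \cite{hoeffding} and its extensions
to networked and graph-dependent data \cite{networked,shao} credit one record
with at most $M/m$ samples. They give no gain when all entities are dependent.

The benefit of a symmetry \emph{group} is well understood: the state space is
replaced by its quotient. See \cite{tahmasebi} for regression and
\cite{li,mazouz} for RL. For MDPs with exogenous inputs, \cite{sinclair} study
the replay of recorded inputs, and \cite{maran} prove upper and lower regret
bounds that scale with the square root of the number of exogenous states.
Together these ideas give a sample size proportional to the number of task
states up to permutation. That is our \emph{baseline}, and every gain below is
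in addition to it. Subsampling is also used in \cite{anand}, for the opposite
purpose of approximating a large system by a small one.

Our analysis draws on information theory. Lemma~\ref{lem:up} is a form of the
truncation argument used for channel resolvability \cite{hanverdu}. The
exponent $(k-1)/2$ is familiar from universal coding \cite{shtarkov} and from
permutation and frequency-based channels \cite{makur,gerzon}. Our saturation
level at moderate accuracy is an analogue of the $\log\log$ term in the
capacity of the low-power Poisson channel \cite{wangwornell}. These works do
not concern policy learning. The thresholds found here arise from sampling
without replacement from a finite universe, and we have not seen them
elsewhere.

\section{Preliminaries}\label{sec:prelim}

Let $k,m\ge2$ and $M\ge m$, and write $[k]=\{1,\dots,k\}$. Logarithms are
natural unless marked, $\Ent$ is the binary entropy function, and $c,C$ denote
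positive absolute constants. Put
\[
T=\binom Mm,\qquad D=\binom{k+m-1}{m},\qquad u=\frac mM .
\]
Thus $D$ counts the states of $m$ entities up to permutation.

An \emph{episode} $\omega=(S_h,\xi_h)_{h\le H}$ lists the states
$S_h\in[k]^M$ and the outcomes $\xi_h\in[0,1]^M$ of all entities, for example
price patterns and returns. These do not depend on the agent's actions. A
\emph{task} $t$ is an ordered list of $m$ distinct entities, and $\omega_t$ is
the restriction of $\omega$ to $t$.

At step $h$ of task $t$ the agent sees $v_h=S_{h,t}\in[k]^m$ and a controlled
state $z_h$, such as its holdings. The controlled state lies in a finite set of
any size and starts at a fixed $z_1$. The agent chooses an allocation $a_h$
from a set of at most $A$ actions, where $A\ge2$. It then sees $\xi_{h,t}$,
receives $R_h(z_h,v_h,a_h,\xi_{h,t})\in[0,1]$, and moves to
$z_{h+1}=f_h(z_h,v_h,a_h,\xi_{h,t})$. The maps $R_h$ and $f_h$ are known. Let
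$J_t(\pi)$ be the expected total reward of a policy $\pi$, and let $J_t^*$ be
its supremum over policies that use the history of task $t$.

\begin{assumption}[Similar Tasks]\label{ass}
There is a law $\bar P$ on episodes of $m$ entities under which the conditional
law of $(\xi_h,v_{h+1})$, given $v_h$ and all earlier steps, depends only on
$(h,v_h)$. For every task $t$, the law of $\omega_t$ is within total variation
distance $\eta$ of $\bar P$.
\end{assumption}

For $\eta=0$, all tasks are the same MDP. Nothing else is assumed about the
dependence between entities or between tasks.

A learner receives $N$ independent episodes and returns a policy $\hat\pi$.
Define
\[
\mathcal R_N=\sup_{R,f}\ \inf_{\text{learners}}\ \sup_{\text{laws}}\
\max_t\ \E\,[J_t^*-J_t(\hat\pi)],
\]
where the first supremum is over the known parts of the model and the second
is over laws that satisfy Assumption~\ref{ass} with $\eta=0$. Let
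$N_M(\epsilon)$ be the least $N\ge1$ with $\mathcal R_N\le\epsilon$.

\section{Theoretical Results}

We first define the quantity that \cite{cai} predicts to be $T$.

\begin{definition}[Multi-Task Gain]
The gain at accuracy $\epsilon$ is $G=N_m(\epsilon)/N_M(\epsilon)$.
\end{definition}

The learner in the numerator sees only $m$ entities, but may already permute
them. Hence $G$ measures the value of the additional tasks alone.

Let $x=(x_1,\dots,x_k)$ be the histogram of the states of the universe. The
histogram $Y$ of a uniformly random task has law
\[
W(y|x)=\frac1T\prod_{j=1}^k\binom{x_j}{y_j}.
\]
We call $W$ the \emph{subsampling channel}, and define
\[
\Psi_N=\max_{x^1,\dots,x^N}\frac1N\sum_y
\Big(\sum_{n=1}^NW(y|x^n)^2\Big)^{1/2},
\qquad
\NN(\delta)=\min\{N\ge1:\Psi_N\le\delta\}.
\]

\begin{theorem}[Multi-Task Minimax Risk]\label{thm:risk}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} satisfies, for
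every task $t$,
\[
\E\,[J_t^*-J_t(\hat\pi)]\le4H^2\big(\sqrt{\log(2A)}\,\Psi_N+\eta\big).
\]
Conversely, $\mathcal R_N\ge H\Psi_N/32$. Consequently
\begin{equation}\label{eq:sandwich}
\NN\Big(\frac{32\epsilon}H\Big)\le N_M(\epsilon)\le
\NN\Big(\frac{\epsilon}{4H^2\sqrt{\log(2A)}}\Big).
\end{equation}
\end{theorem}

All proofs are in the Appendix. The lower bound uses a simple portfolio
problem, in which the agent chooses between cash and an equally weighted
portfolio and one common shock moves every asset. The theorem reduces the
learning question to the evaluation of $\NN$, which we do next.

\begin{theorem}[Sample Size for All Parameters]\label{thm:all}
For all $k,m\ge2$, $M\ge m$ and $0<\delta\le1/4$,
\[
e^{-C\min\{k,m\}}\le\NN(\delta)\cdot\frac{\delta^2\mathcal G}{D}
\le e^{C\min\{k,m\}},
\]
where
\[
\mathcal G=
\begin{cases}
\Big(1+\dfrac{m(M-m)}{kM}\Big)^{(k-1)/2},&k\le m,\\[3mm]
\min\Big\{\dfrac Mm,\ \log\dfrac{ek}m,\ 1+\dfrac m{\log(1/\delta)}\Big\}^m,
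&k>m.
\end{cases}
\]
\end{theorem}

For $k>m$, the first term of the minimum corresponds to counting tasks. The
other two are limits imposed by the number of states and by the accuracy. For
fixed $k$, the theorem and \eqref{eq:sandwich} give the following at once.

\begin{cor}[Square-Root Law]
Fix $k$, $H$ and $A$. Uniformly in $\epsilon\le1/128$, $m\ge2$ and $M\ge2m$,
\[
N_m(\epsilon)=\Theta\big(m^{k-1}/\epsilon^2\big),\qquad
N_M(\epsilon)=\Theta\big(m^{(k-1)/2}/\epsilon^2\big).
\]
\end{cor}

A factor $e^{O(m)}$ is too coarse to locate the point where the prediction
fails, so we now compute exact exponents. With $d$ ranging over the positive
integers, put
\[
\phi(\alpha)=\max_d\{\log d-(d-1)\alpha\},\qquad
\psi(\zeta)=\max_d\frac{\log(1+d^2\zeta)}d,
\]
and for $0<\bar u<1$ define $\Gamma(\bar u)$ by
\begin{equation}\label{eq:Gamma}
\log\Gamma(\bar u)=\frac{2\Ent(\bar u)}{\bar u}
-\min_{\zeta>0}\Big\{\frac{\psi(\zeta)}{\bar u}-\log\zeta\Big\}.
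\end{equation}
Let $q=0.7968\ldots$ be the positive root of $1-q=e^{-2q}$, and set
$\Gamma(0)=1/(q(1-q))=6.176\ldots$

\begin{theorem}[Exact Exponent of the Gain]\label{thm:exact}
Let $m\to\infty$ and $\lambda=\log(k/m)\to\infty$, with $H$ and $\log A$ at
most polynomial in $m$. The parameters $M$ and $\epsilon$ may vary with $m$.
\begin{itemize}
\item[(a)] (Moderate accuracy.) If $\epsilon\le1/128$ and
$\lambda^2\log(m/\epsilon)=o(m)$, then
\[
G=T\exp\Big(-m\,\phi\Big(\frac{m\lambda}{2M}\Big)+o(m)\Big).
\]
\item[(b)] (High accuracy.) If $\epsilon\le e^{-m}$, then
$G\le(\Gamma(0)+o(1))^m$. If also $m/M\to\bar u\in[0,1)$, then
$G=(\Gamma(\bar u)+o(1))^m$.
\end{itemize}
\end{theorem}

The growth condition in (a) holds, for instance, when $k$ and $1/\epsilon$ are
at most polynomial in $m$.

\begin{cor}[Thresholds for the $1/\sqrt{NT}$ Rule]\label{cor:thr}
In the setting of Theorem~\ref{thm:exact}(a),
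\[
G=Te^{o(m)}\quad\text{if and only if}\quad
M\le(1+o(1))\,\frac m2\log_2\frac km .
\]
If moreover $M/(m\lambda)\to\infty$, then $G=((1+o(1))\,e^2\lambda/2)^m$.
In the setting of Theorem~\ref{thm:exact}(b), with $m/M\to\bar u\in[0,1)$,
\[
G=Te^{o(m)}\quad\text{if and only if}\quad \lim\frac Mm\le\frac32 .
\]
\end{cor}

For example, take $M=2m$ and $k=m^2$, so that $T=(4+o(1))^m$. The gain is
$(4+o(1))^m$ at any fixed $\epsilon\le1/128$. At $\epsilon\le e^{-m}$ it is
$(32/9+o(1))^m$, since the minimum in \eqref{eq:Gamma} is then at $\zeta=2$.

\begin{remark}
Weak correlation is not the source of the exponential gain. If the entities
were known to be independent and identically distributed, one episode of the
universe could be assembled from $\lceil M/m\rceil$ episodes of a single task.
The gain on that smaller class would be at most $\lceil M/m\rceil$.
\end{remark}

\section{Attaining the Gain through Multi-task Policy Updates}

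Algorithm~\ref{alg} replays each episode in every task. For an episode
$\omega'$ of $m$ entities, let $\hat Q^\pi_h(z,a;\omega')\in[0,H]$ be the
reward collected from step $h$ onwards, starting at $z$ with action $a$ and
then following $\pi$ along $\omega'$. We average over the randomness of $\pi$.
This quantity can be computed from the data because $R$ and $f$ are known.

The method runs exponential weights at each state, as in \cite{evendar}, with
an adaptive temperature in the spirit of \cite{derooij}. The temperature
depends on the sum of the \emph{squared} fractions of tasks that visit the
state. A state that is reached by only a few tasks in each episode therefore
receives a large step from each of them.

\begin{algorithm}[ht]
\caption{Multi-Task Softmax Updates with State-Dependent Temperature}
\label{alg}
\begin{algorithmic}
\STATE Set $\ell=\log(2A)$, all scores $\theta_h(z,v,a)=0$ and all $B_h(v)=0$
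\FOR{$n=1,\dots,N$}
\STATE Let $\pi^n_h(a|z,v)\propto\exp(\sqrt\ell\,\theta_h(z,v,a)/B_h(v))$,
uniform if $B_h(v)=0$
\STATE Read episode $\omega^n$, and for all $h,z,v,a$ compute
\STATE \quad $g^n_h(z,v,a)=\avg_t\one\{S^n_{h,t}=v\}\,
\hat Q^{\pi^n}_h(z,a;\omega^n_t)$
\STATE \quad $b^n_h(v)=H\avg_t\one\{S^n_{h,t}=v\}$
\STATE Update $\theta_h\leftarrow\theta_h+g^n_h$ and
$B_h(v)\leftarrow(B_h(v)^2+b^n_h(v)^2)^{1/2}$
\ENDFOR
\STATE Return $\hat\pi=\pi^n$ for a uniformly random $n\in[N]$
\end{algorithmic}
\end{algorithm}

If $R$ and $f$ respect permutations of the entities, then by induction so does
each $\pi^n$. It is not necessary to use every subset. Averaging over $T'$
independent uniform subsets per episode, each in all of its orders, adds only
$\sqrt{D/(NT')}$ to $\Psi_N$ in the upper bound of Theorem~\ref{thm:risk}.

\section{Conclusions}

In tabular allocation problems with exogenous dynamics, overlapping tasks can
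reduce the minimax sample size by an exponential factor with no independence
between entities. In the regimes of Theorem~\ref{thm:exact}, counting tasks
gives the right exponent up to an explicit size of the universe, and the gain
eventually saturates.

These are worst-case statistical results, and for $k\gg m$ the sample size
remains exponential in $m$. We have not determined the sharp dependence on $H$,
or the exact exponent when $k$ is proportional to $m$ or the accuracy lies
between our two ranges. Function approximation and unknown action-dependent
dynamics are not covered.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:risk}}

\paragraph{Upper bound.}
Fix $(h,z,v)$ and suppress these indices. Let $\theta^n$ and $B^n$ be the
values after episode $n$, and put $\tau_n=B^{n-1}/\sqrt\ell$. Note that
$0\le g^n(a)\le b^n$ and $\ell\ge1$. Define
$F_\tau(\theta)=\tau\log\avg_ae^{\theta(a)/\tau}$, with $F_0=\max$. This
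function is nonincreasing in $\tau$ and is at least
$\max_a\theta(a)-\tau\ell$. Hoeffding's lemma and the trivial bound give
\[
F_{\tau_{n+1}}(\theta^n)-F_{\tau_n}(\theta^{n-1})
\le\langle\pi^n,g^n\rangle+\min\Big\{b^n,\frac{(b^n)^2}{8\tau_n}\Big\},
\]
where the minimum is read as $b^n$ if $\tau_n=0$. When $b^n>0$, the minimum is
at most
\[
\frac{\sqrt\ell\,(b^n)^2}{\max\{b^n,B^{n-1}\}}\le3\sqrt\ell\,(B^n-B^{n-1}).
\]
Summing over $n$, for every distribution $p$ on actions,
\begin{equation}\label{eq:hedge}
\sum_n\langle p-\pi^n,g^n\rangle\le4\sqrt\ell\,B^N .
\end{equation}

Under $\bar P$, the pair $(z_h,v_h)$ is the state of an MDP. Let $\bar J$ be
its objective and $\pi^*$ an optimal Markov policy. Let $\rho_h(\cdot|v)$ be
the law of $z_h$ given $v_h=v$ under $\pi^*$, chosen arbitrarily when $v$ has
probability zero. For a Markov policy $\pi$ put
\[
\Delta^\pi(\omega')=\sum_{h,z}\rho_h(z|v_h)\,
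\big\langle\pi^*_h(\cdot|z,v_h)-\pi_h(\cdot|z,v_h),\,
\hat Q^\pi_h(z,\cdot\,;\omega')\big\rangle .
\]
Then $|\Delta^\pi|\le H^2$. Under $\bar P$, the conditional mean of
$\hat Q^\pi_h$ given $v_h$ is the action value of $\pi$. The performance
difference identity \cite{kakade} therefore reads
$\bar J(\pi^*)-\bar J(\pi)=\E_{\bar P}\Delta^\pi$. Since $\pi^n$ is independent
of $\omega^n$, Assumption~\ref{ass} and \eqref{eq:hedge} give
\begin{align*}
\E\sum_n\big[\bar J(\pi^*)-\bar J(\pi^n)\big]
&\le\E\sum_n\avg_t\Delta^{\pi^n}(\omega^n_t)+2NH^2\eta\\
&\le4\sqrt\ell\;\E\sum_{h,v}B^N_h(v)+2NH^2\eta .
\end{align*}
Let $x^n_h$ be the histogram of $S^n_h$. If $v$ is one of the $o_y$ orderings
of a histogram $y$, then $b^n_h(v)=HW(y|x^n_h)/o_y$. Hence
$\sum_vB^N_h(v)\le HN\Psi_N$. Finally $|J_t(\pi)-\bar J(\pi)|\le H\eta$ for
every policy, including history-dependent ones. This proves the upper bound.

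With $T'$ random subsets, the same proof applies with $W$ replaced by an
empirical frequency $\hat W$ that satisfies $\E\hat W^2\le W^2+W/T'$. By the
Jensen and Cauchy--Schwarz inequalities, this adds at most $\sqrt{D/(NT')}$ to
$\Psi_N$.

\paragraph{Lower bound.}
Let $x^1,\dots,x^N$ attain $\Psi_N$. List each of them eight times, as
$x(1),\dots,x(8N)$, and draw independent uniform signs $\sigma_{h,j}$. Given
the signs, define an episode as follows. Independently at each step $h$, choose
$j$ uniformly from $[8N]$, let $S_h$ be a uniformly random arrangement of
$x(j)$, and give every entity the outcome $(1+\sigma_{h,j})/2$.
Assumption~\ref{ass} holds with $\eta=0$. There is one controlled state and
there are two actions: cash pays $1/2$, and investing pays the mean outcome in
the task.

Fix $h$, and let $I$ be the set of indices $j$ drawn at step $h$ of the
training episodes. Put
\[
\Sigma_y=\sum_j\sigma_{h,j}W(y|x(j)),\quad
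\Sigma'_y=\sum_{j\in I}\sigma_{h,j}W(y|x(j)),\quad
\kappa_y^2=\sum_nW(y|x^n)^2 .
\]
Given its histogram, the order of $v_h$ is independent of $j$. So at step $h$
the optimal policy earns $\frac1{16N}\sum_y(\Sigma_y)_+$ more than cash. Reveal
the training indices to the learner. The signs $\sigma_{h,j}$ with $j\notin I$
are independent of its data and of the earlier steps of the test episode.
Hence its expected excess over cash is at most
$\frac1{16N}\sum_y\E(\Sigma'_y)_+$.

Khintchine's inequality $\E|\sum_j\sigma_jw_j|\ge\|w\|_2/\sqrt2$ \cite{szarek}
gives $\E|\Sigma_y|\ge2\kappa_y$. Since $\PP(j\in I)\le1/8$, we have
$\E(\Sigma'_y)^2\le\kappa_y^2$ and so $\E|\Sigma'_y|\le\kappa_y$. Both
variables are symmetric. The expected loss at step $h$ is therefore at least
$\sum_y\kappa_y/(32N)=\Psi_N/32$. Summing over $h$ and choosing the worst signs
completes the proof. \qed

\subsection*{Tools for the Subsampling Channel}

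\begin{lemma}\label{lem:up}
Let $0<\delta\le1$ and let $Q$ be a positive distribution on task histograms.
Suppose that for every $x$ there is a set $E_x$ with $W(E_x|x)\le\delta/2$ and
$\sum_{y\notin E_x}W(y|x)^2/Q(y)\le K$. Then $\NN(\delta)\le8K/\delta^2$. The
second condition holds if $W(y|x)\le KQ(y)$ outside $E_x$.
\end{lemma}

\begin{proof}
By the triangle inequality, the terms with $y\in E_{x^n}$ contribute at most
$\delta/2$ to $\Psi_N$. By Cauchy--Schwarz with weights $Q$, the others
contribute at most $\sqrt{K/N}$. Thus $\NN(\delta)\le\lceil4K/\delta^2\rceil$.
Cauchy--Schwarz also gives $K\ge(1-\delta/2)^2\ge1/4$, so rounding up costs at
most a factor of two.
\end{proof}

\begin{lemma}\label{lem:low}
Let $(X,O)$ be a random pair consisting of a universe histogram and a set of
task histograms. Suppose that $\E\,W(O|X)\ge p\ge2\delta$, and that
$\PP(y\in O)\le1/K$ for every $y$. Then $\NN(\delta)\ge p^2K/(2\delta^2)$.
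\end{lemma}

\begin{proof}
Take independent copies $(X^n,O^n)$, and fix $y$. Let $L_n$ count the indices
$n'\ne n$ with $y\in O^{n'}$. By Cauchy--Schwarz,
\[
\Big(\sum_nW(y|X^n)^2\Big)^{1/2}\ge
\sum_n\frac{W(y|X^n)\one\{y\in O^n\}}{\sqrt{1+L_n}} .
\]
Here $L_n$ is independent of $(X^n,O^n)$ and $\E L_n\le N/K$. Take
expectations, apply Jensen's inequality and sum over $y$ to obtain
$\Psi_N\ge p/\sqrt{1+N/K}$. So $\Psi_N\le\delta$ forces
$N/K\ge p^2/\delta^2-1\ge p^2/(2\delta^2)$.
\end{proof}

The uniform $Q$ shows that $\NN(\delta)\le8D/\delta^2$ always. When $M=m$, a
uniform $X$ with $O=\{X\}$ gives a matching bound:
\begin{equation}\label{eq:base}
D/(2\delta^2)\le\NN(\delta)\le8D/\delta^2\qquad(M=m,\ \delta\le1/2).
\end{equation}

\paragraph{Relabelling.}
Let $\rep(y)=\sum_j(y_j-1)_+$ be the number of repeats in $y$. Suppose that $x$
occupies at most $r$ states, where $m\le r\le k$, and let $0\le s\le m$ be an
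integer. Obtain $X$ from $x$ by a uniform relabelling of $[k]$. Let $O$ consist
of the histograms with at most $s$ repeats whose support lies in that of $X$.
Each of these occupies at least $m-s$ states. So, if $p\ge2\delta$,
Lemma~\ref{lem:low} applies with
\begin{equation}\label{eq:relabel}
p=\PP(\rep(Y)\le s\mid x),\qquad
K=\binom k{m-s}\Big/\binom r{m-s}\ge(k/r)^{m-s}.
\end{equation}
Assign the $M$ entities independent uniform states in $[r]$ and average. This
shows that for some $x$, the value $p$ is at least the probability that $m$
independent uniform draws from $[r]$ have at most $s$ repeats. We call this $x$
the \emph{averaging choice}.

\paragraph{A reference distribution.}
For $\beta>0$ let $Q_\beta(y)=\beta^{\rep(y)}/Z_\beta$. Since
$\binom kj\le\frac{k^m}{m!}(m/k)^{m-j}$ for $j\le m$, and $k^m/m!\le D$,
\begin{equation}\label{eq:Z}
Z_\beta=\sum_{j=1}^m\binom kj\binom{m-1}{j-1}\beta^{m-j}
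\le D\,(1+\beta m/k)^{m-1}\le De^{\beta m^2/k}.
\end{equation}

\paragraph{A pointwise bound.}
Fix a universe with histogram $x$. Let $d_i$ be the number of entities in the
state of entity $i$, and let $\nu_j=ux_j$. We have
$TW(y|x)\le u^{-m}\prod_j\nu_j^{y_j}/y_j!$. Bound the $j$th factor by
$\nu_j^{y_j}$ if $\nu_j\le1$, and by $e^{\nu_j}$ otherwise. For a task $t$ with
histogram $y$, this gives
\begin{equation}\label{eq:point}
\log\big(TW(y|x)\big)\le\sum_{i\in t}\log\min\{d_i,1/u\}
+u\,\#\{i\in[M]:d_i>1/u\}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:all}}

\paragraph{Lower bound for $k\le m$.}
Put $V=m(1-u)$, so that $\mathcal G=(1+V/k)^{(k-1)/2}$. Let $X$ be uniform on
universe histograms. Then $Y$ is uniform, because
$\sum_x\prod_j\binom{x_j}{y_j}=\binom{M+k-1}{m+k-1}$ for every $y$. For every
$x$,
\[
\E\big[\|Y-ux\|_2^2\mid x\big]
=m\,\frac{M-m}{M-1}\Big(1-\sum_j\frac{x_j^2}{M^2}\Big)\le V .
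\]
Thus $Y$ lies within distance $2\sqrt V$ of $ux$ with probability at least
$3/4$. Drop the last coordinate and place a unit cube around each histogram in
this ball. The cubes have disjoint interiors and lie in a $(k-1)$-dimensional
ball of radius $2\sqrt V+\sqrt k/2$. Their number is therefore at most
$\Omega=C^k\mathcal G$.

Take $O=\{y:W(y|X)\ge1/(4\Omega)\}$. Then $W(O|X)\ge1/2$, and Markov's
inequality gives $\PP(y\in O)\le4\Omega/D$. Apply Lemma~\ref{lem:low}.

\paragraph{Upper bound for $k\le m$.}
If $V\le k$, then $\mathcal G\le2^k$ and the uniform $Q$ suffices. Let $V>k$.
We apply Lemma~\ref{lem:up} with Shtarkov's choice $Q(y)\propto\max_xW(y|x)$
\cite{shtarkov} and $K=\sum_y\max_xW(y|x)$.

Write $\mathrm{bin}_d$ for the mass function of $\mathrm{Bin}(d,u)$. Then
\[
W(y|x)=\frac{\prod_j\mathrm{bin}_{x_j}(y_j)}{\mathrm{bin}_M(m)},
\]
and Stirling's formula gives $\mathrm{bin}_M(m)\ge c/\sqrt V$. For all $d$ and
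$i$,
\[
\mathrm{bin}_d(i)\le C/\sqrt{(1-u)(1+i)} .
\]
This is trivial for $i=0$. For $du\ge i/2>0$ it follows from the standard bound
$\mathrm{bin}_d(i)\le C/\sqrt{du(1-u)}$. For $du<i/2$, Chebyshev's inequality
gives $\mathrm{bin}_d(i)\le2/i$.

Next, $(1+i)^{-1/2}\le2\binom{2i}i4^{-i}$, and the numbers $\binom{2i}i4^{-i}$
are the coefficients of $(1-\zeta)^{-1/2}$. Hence
\[
\sum_y\prod_j(1+y_j)^{-1/2}\le2^k\binom{m+k/2-1}m\le C^k(m/k)^{k/2-1}.
\]
Combining these estimates, and enlarging $C$ as needed,
\[
K\le C^k\sqrt V(1-u)^{-k/2}(m/k)^{k/2-1}
\le C^k(m/k)^{k-1}(V/k)^{-(k-1)/2}\le C^kD/\mathcal G .
\]
The last step uses $D\ge(m/k)^{k-1}$ and $V>k$.

\paragraph{Lower bound for $k>m$.}
Put $L=\log(1/\delta)$, and write $\mathcal G=g^m$. Then
$1\le g\le\log(ek/m)\le k/m$. So $r=\lceil gm\rceil$ lies in $[m,k]$. Since
$D\le(2ek/m)^m$, we have $(k/r)^m\ge D(4eg)^{-m}$. By Lemma~\ref{lem:low}, it
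suffices to obtain $p\ge\max\{2\delta,e^{-m}\}$ and $K\ge e^{-m}(k/r)^m$ in
\eqref{eq:relabel}. There are three cases.
\begin{itemize}
\item If $g=M/m$, then $r=M$. Give all entities distinct states and take $s=0$,
so that $p=1$.
\item If $g=\log(ek/m)$, use the averaging choice with
$s=\lfloor m/g\rfloor$. Independent draws have at most $m^2/(2r)\le m/(2g)$
repeats on average, so $p\ge1/2$. Also $(k/r)^s\le(k/m)^{m/g}\le e^m$.
\item If $g=1+m/L$, use the averaging choice with $s=0$. Then
$p\ge\prod_{i<m}(1-i/r)$. The product is at least $m!/m^m\ge e^{-m}$. It is
also at least $\exp(-m^2/(2(r-m)))\ge\sqrt\delta\ge2\delta$.
\end{itemize}

\paragraph{Upper bound for $k>m$.}
If $g\le2$, the uniform $Q$ suffices. Otherwise $u\le1/g$, $L\le2m/g$, and
$\beta=e^{g/2}\le k/m$. By \eqref{eq:Z}, $Z_\beta\le De^m$. Fix $x$ and put
\[
U=\sum_{i\in t}\min\{1,ud_i\},\qquad
\Lambda=\sum_{j:\,x_j\ge2}\nu_j\min\{1,\nu_j\}.
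\]
The last term of \eqref{eq:point} is at most $m$. Using $T\ge u^{-m}$ and
$\log w\le\gamma w-\log\gamma-1$, we obtain
\begin{equation}\label{eq:WU}
\log W(Y|x)\le\gamma U-m\log\gamma\qquad\text{for every }\gamma>0.
\end{equation}

Suppose first that each entity joins $t$ independently with probability $u$.
Then $\E U\le\Lambda+mu$, and so $\E e^U\le e^{2(\Lambda+mu)}$. We claim that
$\E e^{-\rep(Y)}\le e^{-c_1\Lambda}$ for an absolute constant $c_1>0$. The
counts $Y_j$ are independent, so we may treat each $j$ with $x_j\ge2$
separately. If $\nu_j\ge2$, then
\[
\E e^{-(Y_j-1)_+}\le e^{1-(1-1/e)\nu_j}\le e^{-\nu_j/8}.
\]
If $\nu_j<2$, split the entities in state $j$ into two groups of size at least
$x_j/3$. Then $\PP(Y_j\ge2)\ge(1-e^{-\nu_j/3})^2\ge c\nu_j^2$, and
$\E e^{-(Y_j-1)_+}\le1-(1-1/e)\PP(Y_j\ge2)$. This proves the claim.

Let $L'=\log(8/\delta)\le3L$. Each of the events
\[
\{U>2(\Lambda+mu)+L'\},\qquad\{\rep(Y)<c_1\Lambda-L'\}
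\]
has probability at most $\delta/8$. Each is monotone in the set $t$, and $m$ is
a median of $\mathrm{Bin}(M,m/M)$ \cite{kaas}. So for a uniform $m$-subset each
has probability at most $\delta/4$. Both events depend only on $Y$, and we let
$E_x$ be their union. Take $\gamma=c_1g/4$ in \eqref{eq:WU}. Outside $E_x$ the
terms in $\Lambda$ cancel, and
\begin{align*}
\log\frac{W(Y|x)}{Q_\beta(Y)}
&\le\log D+m-m\log\gamma+2\gamma mu+(\gamma+g/2)L'\\
&\le\log D-m\log g+Cm .
\end{align*}
Lemma~\ref{lem:up} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:exact}}

The two arguments of $\NN$ in \eqref{eq:sandwich} differ by a factor polynomial
in $m$. Let $\delta$ be either of them. By \eqref{eq:base}, it suffices to
prove the stated formulas with $D/(\delta^2\NN(\delta))$ in place of $G$. In
part (a) we have $\delta\le1/4$ and $\lambda^2\log(1/\delta)=o(m)$. In part (b)
we have $\delta\le32e^{-m}$.

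Throughout, $m$ is large and $\beta=k/(m\lambda)$. Then
$\log\beta=\lambda-\log\lambda$, and \eqref{eq:Z} gives
$Z_\beta\le De^{o(m)}$. Also $\binom km=De^{-o(m)}$.

\paragraph{Part (a): preparation.}
Put $\alpha=u\lambda/2$, and let $d_*$ attain $\phi(\alpha)$. Comparing $d_*$
with $d_*\pm1$, and testing $d=\lceil1/\alpha\rceil$, gives
\begin{equation}\label{eq:phi}
(d_*-1)\alpha\le1,\qquad d_*\ge\frac1{2\alpha},\qquad
\phi(\alpha)\ge\log\frac1\alpha-1 .
\end{equation}
The first inequality, applied at $\alpha'\le\alpha$, shows that
\begin{equation}\label{eq:cont}
\phi(\alpha')\le\phi(\alpha)+\alpha/\alpha'-1 .
\end{equation}
We also use Azuma's inequality in the following form. If a function $F$ of a
uniform $m$-subset changes by at most $b$ when one element is exchanged, then
$\PP(F>\E F+b\sqrt{2mL})\le e^{-L}$ for all $L>0$.

\paragraph{Part (a): lower bound on $\NN$.}
Let $r=\lfloor M/d_*\rfloor$. By \eqref{eq:phi}, $r\le m\lambda\le k$. Also
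$r\ge m$: this is clear if $d_*=1$, and otherwise $d_*\le2/\alpha$ gives
$M/d_*\ge m\lambda/4$.

Place $d_*$ entities in each of $r$ states, and add the remaining entities to
one of these states. Then $\sum_jx_j(x_j-1)\le(d_*-1)(M+2d_*)$ and
$d_*\le M/m$. The number of repeats is at most the number of sampled pairs that
share a state, so
\[
\E\rep(Y)\le\frac{u^2}2(d_*-1)(M+2d_*)
\le\Big(1+\frac2m\Big)\frac{m\alpha(d_*-1)}\lambda .
\]
Take $s=\lceil\E\rep(Y)+2\sqrt m\rceil$ in \eqref{eq:relabel}. Azuma's
inequality gives $p\ge1/2$. Since $\lambda\to\infty$ and $\lambda=o(\sqrt m)$,
we have $s=o(m)$ and $s\lambda\le m\alpha(d_*-1)+o(m)$.

Counting the subsets without repeats shows that $\binom rmd_*^m\le T$.
Moreover,
\[
\binom k{m-s}\ge\binom km\Big(\frac m{ek}\Big)^s,\qquad
\binom r{m-s}\le\binom ms\binom rm,\qquad\binom ms=e^{o(m)}.
\]
Hence $K\ge(D/T)e^{m\phi(\alpha)-o(m)}$, and Lemma~\ref{lem:low} gives the
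required bound.

\paragraph{Part (a): upper bound on $\NN$.}
Fix $x$. Write $\tilde d$ for $d$ clipped to the interval $[M/k,1/u]$, and let
\[
F(t)=\sum_{i\in t}\log\tilde d_i+u\,\#\{i\in[M]:d_i>1/u\}-\rep(Y)\log\beta .
\]
By \eqref{eq:point}, $\log(W(Y|x)/Q_\beta(Y))\le\log(Z_\beta/T)+F(t)$. One
exchange changes $F$ by at most $2\lambda$. So $F\le\E F+o(m)$ with probability
at least $1-\delta/2$, uniformly in $x$. By Lemma~\ref{lem:up}, it remains to
show that $\E F\le m\phi(\alpha)+o(m)$.

Put $u'=(m-1)/M$. Consider a state holding $d$ entities, number them
$l=0,\dots,d-1$, and put $w=(d-1)u'$. Given that entity $l$ is sampled, the
probability that none of its $l$ predecessors is sampled is at most
$(1-u')^l\le1/(1+lu')$. It is therefore a repeat with conditional probability
at least $lu'/(1+w)$. Averaging over $l$ gives $\E F\le m\max_d\chi(d)$, where
\[
\chi(d)=\log\tilde d+\one\{d>1/u\}-\frac{w\log\beta}{2(1+w)} .
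\]
By \eqref{eq:phi}, $\log(1/u)\le\phi(\alpha)+1+\log\lambda$. There are three
cases.
\begin{itemize}
\item If $w\ge\lambda^{-1/2}$, then
$\chi(d)\le\phi(\alpha)+2+\log\lambda-\log\beta/(4\sqrt\lambda)
\le\phi(\alpha)$. This case includes every $d>1/u$, since then $d\ge2$ and
$w\ge du/4>1/4$.
\item If $d<M/k$, then $\chi(d)\le\log(1/u)-\lambda\le\phi(\alpha)$.
\item Otherwise $\tilde d=d$ and $\chi(d)\le\log d-(d-1)\alpha'$, where
\[
\alpha'=\frac{u'\log\beta}{2(1+\lambda^{-1/2})}=(1-o(1))\alpha .
\]
By \eqref{eq:cont}, $\chi(d)\le\phi(\alpha)+o(1)$.
\end{itemize}
This proves part (a).

\paragraph{Part (b): upper bound on $\NN$.}
We apply Lemma~\ref{lem:up} with $Q_\beta$ and $E_x=\emptyset$. The sum
$\sum_yW(y|x)^2/Q_\beta(y)$ equals $Z_\beta/T^2$ times the coefficient of
$\zeta^m$ in $\prod_jP_{x_j}(\zeta)$, where
\[
P_d(\zeta)=1+\sum_{i\ge1}\binom di^2\beta^{1-i}\zeta^i .
\]
For $\zeta>0$,
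\[
P_d(\zeta)\le1+d^2\zeta\sum_{i\ge0}\frac{(d^2\zeta/\beta)^i}{(i!)^2}
\le(1+d^2\zeta)\,e^{2d\sqrt{\zeta/\beta}} .
\]
The coefficients are nonnegative and $\sum_jx_j=M$. So for any $\zeta>0$ we may
take
\[
K=\frac{Z_\beta}{T^2}
\exp\Big(M\psi(\zeta)-m\log\zeta+2M\sqrt{\zeta/\beta}\Big).
\]
If $\bar u>0$, choose the minimizer in \eqref{eq:Gamma}. It exists because
$\psi$ is continuous, $\psi(\zeta)\ge\log(1+\zeta)$ and $\bar u<1$. Since
$\log T=m\Ent(\bar u)/\bar u+o(m)$, we get
$K\le D\,\Gamma(\bar u)^{-m}e^{o(m)}$.

If $\bar u=0$, use $\psi(\zeta)\le c_0\sqrt\zeta$, where
$c_0=\max_{w>0}\log(1+w^2)/w$. Differentiation shows that the maximizer
satisfies $w^2/(1+w^2)=q$, and hence $c_0^2=4q(1-q)$. Choose
$\sqrt\zeta=2u/c_0$ and use $T=(e/u)^me^{o(m)}$. This gives
$K\le D(c_0^2/4)^me^{o(m)}=D\,\Gamma(0)^{-m}e^{o(m)}$.

\paragraph{Part (b): lower bound on $\NN$.}
For any $M$, use the averaging choice with $r=\lceil m/q\rceil$ and $s=0$. The
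equation for $q$ gives $\Ent(q)/q=2(1-q)-\log q$. Hence
\[
p\ge\binom rm\frac{m!}{r^m}=e^{(1-2q)m+o(m)}\ge2\delta,\qquad
p^2K\ge D\,(qe^{-2q})^me^{-o(m)}.
\]
Since $qe^{-2q}=1/\Gamma(0)$, Lemma~\ref{lem:low} proves the first claim of (b)
and settles the case $\bar u=0$. Comparison with the upper bound on $\NN$ also
shows that $\Gamma(\bar u)\le\Gamma(0)<e^2$ for every $\bar u$.

Now let $\bar u>0$, and let $\zeta$ be the minimizer in \eqref{eq:Gamma}. As a
function of $\log\zeta$, $\psi$ is locally a maximum of finitely many smooth
convex functions. By optimality, $\bar u$ is a convex combination of the slopes
of at most two that attain the maximum. Thus there are integers $e_1,e_2$
attaining $\psi(\zeta)$ and weights $\mu_1,\mu_2\ge0$ such that
\[
\sum_l\mu_le_l=1,\qquad\sum_l\mu_lp_l=\bar u,\qquad
\text{where }p_l=\frac{e_l^2\zeta}{1+e_l^2\zeta}.
\]
Form two groups of states. Group $l$ has $r_l=\lfloor\mu_lM\rfloor$ states with
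$e_l$ entities each. Put the $O(1)$ remaining entities in one further state.
This uses $O(m)\le k$ states. Choose integers $m_l=p_lr_l+o(m)$ with
$0\le m_l\le r_l$ and $m_1+m_2=m$.

Let $O$ consist of the histograms without repeats that use $m_l$ states from
group $l$ for $l=1,2$. There are $b=\prod_l\binom{r_l}{m_l}$ of them, and each
has probability $w=\prod_le_l^{m_l}/T$. The identity
$\Ent(p_l)+p_l\log(e_l^2\zeta)=e_l\psi(\zeta)$ gives
\[
\log(bw^2)=M\psi(\zeta)-m\log\zeta-2\log T+o(m)
=-m\log\Gamma(\bar u)+o(m).
\]
Relabel the universe and $O$ together by a uniform permutation of $[k]$, and
take $p=bw$ and $K=\binom km/b$. Since $\Gamma(\bar u)<e^2$, we have
$p^2\ge bw^2\ge4\delta^2$. Lemma~\ref{lem:low} therefore applies, and
$p^2K=D\,\Gamma(\bar u)^{-m}e^{o(m)}$. This proves part (b). \qed

\subsection*{Proof of Corollary~\ref{cor:thr}}

We have $\phi(\alpha)\ge\max\{0,\log2-\alpha\}$. Since
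$\log d\le(d-1)\log2$, also $\phi(\alpha)=0$ for $\alpha\ge\log2$. With
\eqref{eq:cont}, this shows that $\phi(\alpha)\to0$ if and only if
$\liminf\alpha\ge\log2$. This is the first threshold.

Maximizing over real $d$ gives $\phi(\alpha)\le\log(1/\alpha)-1+\alpha$. So if
$\alpha\to0$, then \eqref{eq:phi} gives
$\phi(\alpha)=\log(1/\alpha)-1+o(1)$. Also $T=(e/u)^me^{o(m)}$, and the
saturation level follows.

For the second threshold, the case $\bar u=0$ is immediate because
$T^{1/m}\to\infty$. For $\bar u>0$, the function
$\log(1+\zeta)/\bar u-\log\zeta$ has minimum $\Ent(\bar u)/\bar u$, attained
only at $\zeta_0=\bar u/(1-\bar u)$. Since $\psi(\zeta)\ge\log(1+\zeta)$, we
have $\log\Gamma(\bar u)=\Ent(\bar u)/\bar u$ if and only if
$\psi(\zeta_0)=\log(1+\zeta_0)$, that is,
\[
(1+\zeta_0)^d\ge1+d^2\zeta_0\qquad\text{for all }d\ge1.
\]
The case $d=2$ forces $\zeta_0\ge2$. Conversely, if $\zeta_0\ge2$ then
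$(1+\zeta_0)^d\ge1+d\zeta_0+\binom d2\zeta_0^2\ge1+d^2\zeta_0$. Finally,
$\zeta_0\ge2$ is equivalent to $\bar u\ge2/3$. \qed

\end{document}
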